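# The Price of Outer Approximation in Risk-sensitive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The pruning algorithm of Singh, Lacotte, Majumdar and Pavone learns an expert's coherent risk measure while maintaining an outer approximation of the risk envelope, so it never understates a risk. We determine the cost of this guarantee up to logarithmic factors. Fix the number $L\ge3$ of outcomes, and consider worst-case sequences of single-step problems with known, strongly convex, bounded Lipschitz costs. The learner announces an envelope before each problem, and makes a mistake if the resulting action is more than $\varepsilon$ from the expert's. Without the guarantee, the optimal expected number of mistakes is $\Theta(\varepsilon^{-(L-2)})$. We prove that every learner with the guarantee makes $\Omega(\varepsilon^{-(L-1)})$ mistakes on some sequence, even when the expert is risk neutral. A randomized, computationally inefficient learner matches this up to a factor $\log^4(1/\varepsilon)$. For $L\ge4$, pruning cannot reach this rate. The original algorithm makes $\Theta(\varepsilon^{-L})$ mistakes, and every tighter outer approximation, including the tightest, makes $\Omega(\varepsilon^{-(L-3/L)})$. The lower bounds use quadratic costs and one saturating control input.

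## 1 Introduction

Consider a robot that learns how cautious to be by watching a person drive. It should predict what the driver will do. While it is still learning, it should also never rate a maneuver as safer than the driver would. This paper measures the conflict between these two requirements.

Risk-sensitive Inverse Reinforcement Learning (IRL), as formulated by Majumdar et al. (2017) and Singh et al. (2018), makes the question precise. The expert minimizes a *coherent risk measure* (Artzner et al., 1999), that is, the largest expected cost over a convex set of distributions called the *risk envelope*. A learned envelope never understates risk exactly when it contains the true one. Algorithm 1 of Singh et al. (2018) starts from the probability simplex and removes one halfspace per demonstration. It can be run online, and its output always contains the true envelope. For strictly convex costs and dense states, its predictions are correct in the limit. That analysis gives no rate, and leaves open whether containment slows learning.

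*Statement of contributions:* We count prediction errors larger than $\varepsilon$ on worst-case sequences of single-step problems. The number $L\ge3$ of outcomes is fixed. Costs are known, strongly convex, bounded and Lipschitz, inputs may saturate, and the learner commits to its envelope before seeing the next problem. The results are as follows.

| Learner | Worst-case expected mistakes |
|---|---|
| Best learner, no containment required | $\Theta(\varepsilon^{-(L-2)})$ |
| Best learner whose envelope contains the true one | $\varepsilon^{-(L-1)}$, up to $\log^4(1/\varepsilon)$ |
| Any such learner that prunes at least as much as the original algorithm | $\Omega(\varepsilon^{-(L-3/L)})$ |
| The original algorithm | $\Theta(\varepsilon^{-L})$ |

The two middle rows are the main results, and the other two serve as benchmarks. First, containment costs a full power of $\varepsilon$, even if it is only required with constant probability (Theorem 5). Second, it costs no more than that, up to logarithms (Theorem 7). Third, for $L\ge4$ the tightest outer approximation is polynomially suboptimal (Theorem 8). A near-optimal learner must sometimes keep distributions that it has already ruled out. Finally, two short examples show that mistakes can be unbounded with two stages, or with unknown cost weights that must be reported alongside the envelope (Section 4).

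*Related Work:* Chen et al. (2019) accelerate pruning by choosing informative demonstrations. Li (2021) recovers convex risk functions from optimal decisions by convex programming. Delage and Li (2018) plan against the worst risk measure consistent with elicited comparisons, which is the analogue of our tightest outer approximation. Basu and Echenique (2020) show that maxmin preferences with three or more states have infinite VC dimension; here strong convexity and the tolerance $\varepsilon$ make the problem finite. Guarantees for online inverse optimization (Bärmann et al., 2018; Dong et al., 2018; Besbes et al., 2021) concern finite-dimensional parameters. We know of no earlier bound on the cost of containment.

Containment is a form of one-sided learning (Natarajan, 1987), and the tightest outer approximation corresponds to the closure algorithm (Helmbold et al., 1990). We borrow randomized halving (Littlestone, 1988; Maass, 1991) and the idea of competing with a sequence of hypotheses (Herbster and Warmuth, 1998). We also describe convex sets by projecting a net of a surrounding sphere, following Dudley (1974) and Bronshtein and Ivanov (1975).

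## 2 Problem Formulation

### 2.1 Decision Problems

Let $E=\{z\in\mathbb R^L:\mathbf 1\cdot z=0\}$. We identify a distribution $q$ with the point $q-\mathbf 1/L$ of $E$. The simplex $\Delta$ then satisfies
$$B(r_0)\subseteq\Delta\subseteq B(1),\qquad r_0=(L(L-1))^{-1/2},$$
where $B(r)$ is the Euclidean ball of radius $r$ about the origin of $E$.

The state and dynamics matter only through the cost of each control under each disturbance. A *problem* is therefore a differentiable map $g:\mathcal U\to\mathbb R^L$ on a compact box $\mathcal U$ of any dimension. Let $\bar g$ be its projection onto $E$. For a fixed $\Lambda\ge3$, we assume:

**A.1** Every coordinate of $g$ is $1$-strongly convex.

**A.2** $|\bar g(u)|\le\Lambda$ and $|\bar g(u)-\bar g(u')|\le\Lambda|u-u'|$ for all $u,u'\in\mathcal U$.

Throughout, constants depend only on $L$ and $\Lambda$, and $\varepsilon>0$ is sufficiently small.

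### 2.2 Model of the Expert

An *envelope* is a nonempty compact convex set $K\subseteq\Delta$. Write $h_K(\theta)=\max_{z\in K}\theta\cdot z$. The risk of a control and the optimal control are
$$f_K(u)=\tfrac1L\mathbf 1\cdot g(u)+h_K(\bar g(u)),\qquad u(K,g)=\operatorname*{argmin}_{u\in\mathcal U}f_K(u).$$
We say that $K$ *reproduces* the demonstration $(g,u^*)$ if $u(K,g)=u^*$. The expert's envelope is an unknown polytope $P$ with any number of vertices.

### 2.3 Model of the Learner

The polytope $P$ and a finite sequence of problems are fixed in advance. In round $t$ the learner announces an envelope $Q_t$. It then observes $g_t$ and $u_t=u(P,g_t)$. The round is a *mistake* if $|u(Q_t,g_t)-u_t|>\varepsilon$. The learner may randomize and may depend on $\varepsilon$. Its *mistake bound* is the supremum, over $P$ and the sequence, of its expected number of mistakes.

**Definition 1 (Outer Learner).** A learner is *$\alpha$-outer* if $\Pr(P\subseteq Q_t)\ge\alpha$ for every polytope $P$, every sequence and every $t$. It is *outer* if this holds with $\alpha=1$.

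The *pruning algorithm* starts from $P_0=\Delta$, announces $Q_t=P_{t-1}$, and updates
$$\begin{aligned}\tau_t&=\max\{\bar g_t(u_t)\cdot z:\ z\in P_{t-1},\ u(\{z\},g_t)=u_t\},\\ P_t&=\{z\in P_{t-1}:\ \bar g_t(u_t)\cdot z\le\tau_t\}.\end{aligned}\tag{1}$$
For convex costs, the constraint $u(\{z\},g_t)=u_t$ is equivalent to the KKT conditions. Thus (1) is Algorithm 1 of Singh et al. (2018) with the refinement of their Remark 2, which their convergence proof also uses. By their Theorem 2 and that remark, the program is feasible and $P\subseteq P_t$.

*Goal:* Determine the smallest mistake bound of an outer learner, and whether pruning attains it.

## 3 Outer Approximation: Single Decision Period

### 3.1 Preliminaries

An arbitrary perturbation of size $\delta$ may move the optimal control by about $\sqrt\delta$. Mixing with the simplex has a much smaller effect.

**Lemma 1 (Stability).** *Fix a demonstration $(g,u^*)$.*

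*(a) The closed convex hull of any union of envelopes that reproduce it also reproduces it.*

*(b) Suppose $K_0,\dots,K_J$ reproduce it and $\lambda_j\in[1-\nu,1]$, where $0\le\nu\le1$. If an envelope $Q$ is within Hausdorff distance $\delta$ of $Q^*=\operatorname{conv}\bigcup_j(\lambda_jK_j+(1-\lambda_j)\Delta)$, then*
$$|u(Q,g)-u^*|\le4\Lambda\nu+2\sqrt{\Lambda\delta}.$$

*Proof.* By strong convexity, $K$ reproduces the demonstration if and only if
$$f_K(u)\ge f_K(u^*)+\tfrac12|u-u^*|^2\quad\text{for all }u.\tag{2}$$
This inequality is preserved by suprema, which proves (a).

For (b), write $f_{Q^*}=\max_j[f_{K_j}+(1-\lambda_j)(f_\Delta-f_{K_j})]$. Each $f_\Delta-f_{K_j}$ is $2\Lambda$-Lipschitz. With $x=|u-u^*|$, (2) therefore gives
$$f_{Q^*}(u)-f_{Q^*}(u^*)\ge x^2/2-2\Lambda\nu x.$$
Since $|f_Q-f_{Q^*}|\le\Lambda\delta$, the left side is at most $2\Lambda\delta$ at $u=u(Q,g)$. Solving for $x$ proves the claim. ∎

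Let $G_t$ be the closed convex hull of all polytopal envelopes that reproduce the first $t$ demonstrations. This is the *tightest outer approximation*. The sets $G_t$ decrease, they satisfy $P\subseteq G_t\subseteq P_t$, and by Lemma 1(a) each $G_t$ reproduces the first $t$ demonstrations.

The next lemma is the standard randomized halving argument.

**Lemma 2 (Random Survivor).** *Take $n$ deterministic learners and a set of rounds determined by the data. Suppose one of the learners never errs in those rounds. In every round, follow a uniformly random learner among those that have not yet erred in such a round. Then the expected number of errors in those rounds is at most $\ln n$.*

*Proof.* If a fraction $p_t$ of the survivors errs in such a round $t$, then $\prod_t(1-p_t)\ge1/n$. Hence $\sum_tp_t\le\ln n$. ∎

**Proposition 3 (Benchmarks).** *Let $L\ge3$ and assume A.1–A.2.*

*(a) The smallest mistake bound among all learners is $\Theta(\varepsilon^{-(L-2)})$.*

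*(b) The mistake bound of the pruning algorithm is $\Theta(\varepsilon^{-L})$.*

The proof is in Appendix B. Part (a) is a routine covering and packing argument.

### 3.2 A Lower Bound for Every Outer Learner

#### 3.2.1 Example: Scalar Quadratic System

All lower bounds in Section 3 use one system. Its state is $(\theta,a,c)$, where $\theta,a\in E$, $|\theta|\le1$, $|a|\le\sqrt2$ and $|c|\le3$. Its control is $u\in[0,1]$, and
$$g(u)=\theta+ua+(cu+u^2/2)\mathbf 1,\qquad f_K(u)=h_K(\theta+ua)+cu+u^2/2.\tag{3}$$
Assumptions A.1–A.2 hold, and adding a constant makes the costs nonnegative. If $w$ maximizes $\theta\cdot w$ over $K$, then $f_K(u)\ge f_K(0)+u(a\cdot w+c)$. Hence
$$u(K,g)=0\quad\text{if some maximizer }w\text{ of }\theta\cdot w\text{ over }K\text{ satisfies }a\cdot w+c\ge0.\tag{4}$$

Set $\kappa=11\varepsilon$. For orthonormal $\theta,e\in E$, let $g[\theta,e,r]$ be the problem with $a=e-\theta$ and $c=r-\kappa$. An envelope answers $0$ to it if its extreme point in direction $\theta$ is well below level $r$, or is at level $r$ but shifted sideways by $\kappa e$. Many such shifts can coexist.

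**Lemma 4 (Independent Shifts).** *Let $r_0/2\le r\le r_0-\kappa$. Let $(\theta_i,e_i)$ be orthonormal pairs with $|\theta_i-\theta_j|\ge32\kappa/r_0$ for $i\ne j$. Put $v_i=r\theta_i+\sigma_i\kappa e_i$ with $\sigma_i\in\{0,1\}$. Then $v_i\in\Delta$, and for $0\le u\le\kappa$ and $\xi=(1-u)\theta_i+ue_i$, we have $\xi\cdot v_j\le\xi\cdot v_i$ for all $j$.*

*Proof.* First, $|v_i|\le r+\kappa\le r_0$. For $j\ne i$ let $s=|\theta_i-\theta_j|$, so that $\kappa\le rs/16$. Then $\theta_i\cdot v_j\le r-rs^2/2+\kappa s$ and $e_i\cdot v_j\le2s$. Since $\xi\cdot v_i\ge(1-u)r$,
$$\xi\cdot(v_j-v_i)\le\tfrac12(\kappa s-rs^2/2)+2\kappa s<0.\qquad∎$$

#### 3.2.2 The Lower Bound

We present about $\varepsilon^{-(L-2)}$ problems at one level $r$. Their answers can all be explained by sideways shifts, so an outer learner cannot retreat from that level. It also cannot anticipate the next shift. Lowering $r$ by $O(\varepsilon)$ then makes all earlier demonstrations slack, and the argument restarts.

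**Theorem 5 (Price of Containment).** *Let $L\ge3$, and let the expert be risk neutral with the uniform distribution, $P=\{0\}$. For every $\alpha$-outer learner there is a sequence of problems (3) on which it makes $\Omega(\alpha\,\varepsilon^{-(L-1)})$ mistakes in expectation.*

*Proof.* We draw the sequence at random. There is one phase for each level
$$r=r_0-3\kappa,\ r_0-6\kappa,\ \dots$$
that is at least $r_0/2$. This gives $\Omega(1/\varepsilon)$ phases.

In each round, draw a uniformly random orthonormal pair $(\theta,e)$. If $\theta$ is within $32\kappa/r_0$ of a direction already presented in this phase, discard the pair and present the problem $\theta=a=0$, $c=0$. Otherwise present $g[\theta,e,r]$. Each phase has $\Theta(\varepsilon^{-(L-2)})$ rounds, with the constant chosen so that the conditional probability of a discard never exceeds $1/8$. By (4), the expert always answers $0$.

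Fix a round $t$ at level $r$, and condition on the earlier draws.

*Step 1: a large polytope explains the data.* Let $W$ be the convex hull of:

- the points $r\theta_s+\kappa e_s$, for the pairs presented earlier in this phase;
- the points $r\theta_s$, for the pairs presented in earlier phases;
- a finite subset of $B(r)$ whose convex hull contains $B(r-\varepsilon)$.

Every $w\in W$ satisfies $|w|^2\le r^2+\kappa^2$, so $W\subseteq\Delta$.

For a pair from this phase, Lemma 4 shows that $r\theta_s+\kappa e_s$ maximizes $\theta_s\cdot w$ over $W$. It satisfies (4) with equality.

For a pair from an earlier level $r'\ge r+3\kappa$, any maximizer $w$ has $\theta_s\cdot w\ge r$. Hence $|e_s\cdot w|\le\kappa$ and $\theta_s\cdot w\le r+\kappa$, which give
$$(e_s-\theta_s)\cdot w+r'-\kappa\ge r'-r-3\kappa\ge0.$$

So an expert with envelope $W$ would have given the same answers, and $Q_t$ would have had the same distribution. Since the learner is $\alpha$-outer, $Q_t\supseteq W\supseteq B(r-\varepsilon)$ with probability at least $\alpha$.

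*Step 2: every large envelope is likely to err.* Fix an envelope $Q\supseteq B(r-\varepsilon)$, and define
$$X(u)=h_Q((1-u)\theta+ue)+h_Q((1-u)\theta-ue)-2(1-u)h_Q(\theta).$$
Subadditivity gives $X\ge0$. Let $\bar h\in[0,1]$ be the mean of $h_Q$ on the unit sphere. By rotation invariance, for $u\le1/2$,
$$\mathbb E X(u)=2\bar h\Big(\sqrt{(1-u)^2+u^2}-(1-u)\Big)\le2u^2.$$
Markov's inequality gives $X(2\varepsilon)<17\varepsilon^2$ with probability at least $1/2$.

Let $f_\pm$ be the objective of $Q$ in the problem $g[\theta,\pm e,r]$. Their sum is
$$F(u)=X(u)+2(1-u)h_Q(\theta)+2(r-\kappa)u+u^2.$$
Using $h_Q(\theta)\ge r-\varepsilon$ and $X(\varepsilon)\ge0$, we obtain
$$F(2\varepsilon)-F(\varepsilon)\le X(2\varepsilon)+2\varepsilon^2-22\varepsilon^2+3\varepsilon^2=X(2\varepsilon)-17\varepsilon^2.$$
When this is negative, $f_\pm(2\varepsilon)<f_\pm(\varepsilon)$ for at least one sign. By convexity, the corresponding minimizer exceeds $\varepsilon$. As $(\theta,e)$ and $(\theta,-e)$ have the same law, $u(Q,g[\theta,e,r])>\varepsilon$ with probability at least $1/4$.

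*Step 3: counting.* The current pair is independent of $Q_t$. Each of the $\Omega(\varepsilon^{-(L-1)})$ rounds is therefore a mistake with probability at least $\alpha(1/4-1/8)$. Some realization of the sequence attains the average. ∎

### 3.3 A Matching Algorithm

By Lemma 1, a *future* set $G_s$ mixed with an $O(\varepsilon)$ share of the simplex predicts the present demonstration well. Our learner guesses such sets at logarithmically many time scales and inflates the more distant ones more. A distant guess then hides the nearer ones in most directions, so updating a nearer guess takes few bits. The next lemma lets us track all directions with finitely many numbers. Here $d$ denotes Euclidean distance.

**Lemma 6 (Probe Inequality).** *Let $Y$ be a $\delta$-net of the sphere of radius $2$ in $E$. For every envelope $K$ and unit vector $\theta\in E$, there are $y\in Y$ and $\ell\ge1$ such that*
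$$|y-z|^2-d(y,K)^2\ge2\ell\,(h_K(\theta)-\theta\cdot z)-\delta^2\qquad\text{for all }z\in E.\tag{5}$$

*Proof.* Let $v$ maximize $\theta\cdot v$ over $K$. Choose $\ell\ge1$ with $|v+\ell\theta|=2$, and $y=v+\ell\theta+\zeta\in Y$ with $|\zeta|\le\delta$. Then
$$|y-z|^2-|y-v|^2=2\ell\,\theta\cdot(v-z)+|z-v-\zeta|^2-|\zeta|^2.$$
Finally, $d(y,K)\le|y-v|$. ∎

*The clock.* Fix an $\varepsilon$-net $Y$ of that sphere with $|Y|=O(\varepsilon^{-(L-2)})$, and set $\eta=\varepsilon/\ln(1/\varepsilon)$. Define
$$D_t(y)=\varepsilon^2+d(y,G_t)^2-d(y,\Delta)^2,\qquad k_t(y)=\Big\lfloor\log_{1+\eta}\frac{D_t(y)}{\varepsilon^2}\Big\rfloor,\qquad\chi(t)=\sum_{y\in Y}k_t(y).$$
The counters $k_t(y)$ are nondecreasing, and $\varepsilon^2\le D_t(y)\le10$. We may therefore fix $J$ in advance so that
$$0\le\chi(t)<2^J=O\big(\varepsilon^{-(L-1)}\log^2(1/\varepsilon)\big).$$
Call round $t$ *quiet* if $\chi(t)=\chi(t-1)$. Fewer than $2^J$ rounds are not quiet.

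*Plans.* Consider the dyadic subintervals of $\{0,\dots,2^J-1\}$. An interval $I$ of length $2^{J-j}$ has *depth* $j$ and weight $\lambda_I=\lambda_j=(1+\eta)^{j-J-1}$. Note that $1-\lambda_j\le(J+1)\eta=O(\varepsilon)$.

Fix an $\varepsilon^2$-net $\Gamma\subseteq\Delta$ of size $\varepsilon^{-O(1)}$. A *plan* $\pi$ is a set of at most $|Y|+2J2^J$ pairs $(I,v)$, with $I$ dyadic and $v\in\Gamma$. In round $t$ it announces
$$Q_t^\pi=\operatorname{conv}\Big(G_{t-1}\ \cup\bigcup_{(I,v)\in\pi:\ \chi(t-1)\in I}\big(\lambda_Iv+(1-\lambda_I)\Delta\big)\Big).\tag{6}$$

> **Algorithm (Multiscale Inflation).** Start with all plans. In round $t$:
> 1. Draw a surviving plan $\pi$ uniformly, and announce $Q_t^\pi$.
> 2. Observe $(g_t,u_t)$, and compute $G_t$ and $\chi(t)$.
> 3. If the round is quiet, discard every plan whose prediction was more than $C_0\varepsilon$ from $u_t$.

The constant $C_0$ is fixed in the proof.

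**Theorem 7 (Matching Upper Bound).** *Let $L\ge3$ and assume A.1–A.2. Multiscale Inflation, run with $\varepsilon/C_0$ in place of $\varepsilon$, is an outer learner with mistake bound $O(\varepsilon^{-(L-1)}\log^4(1/\varepsilon))$.*

*Proof.* By (6), $P\subseteq G_{t-1}\subseteq Q_t^\pi\subseteq\Delta$, so the learner is outer. The logarithm of the number of plans is at most
$$(|Y|+2J2^J)\ln(1+2^{J+1}|\Gamma|)=O\big(\varepsilon^{-(L-1)}\log^4(1/\varepsilon)\big).$$
By Lemma 2, it suffices to find, for each sequence of demonstrations, one plan that is $C_0\varepsilon$-accurate in every quiet round.

For a unit vector $\theta$, write $\gamma_K=h_\Delta(\theta)-h_K(\theta)\ge0$ for the *gap* of $K$, and $\gamma_w$ for the gap of a point $w$. The gap of $\lambda K+(1-\lambda)\Delta$ is $\lambda\gamma_K$. The gap of the convex hull of a union is the minimum of the gaps. Let $w_s(y)$ be the projection of $y$ onto $G_s$.

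*Step 1: unchanged counters control the gap.* We claim that for each time $s$ and unit vector $\theta$ there is $y\in Y$ with
$$\gamma_{w_s(y)}\le\gamma_{G_s}+2\varepsilon^2,\tag{7}$$
$$\gamma_{w_{s'}(y)}\le(1+\eta)\gamma_{G_s}+2\varepsilon^2\quad\text{whenever }s'\ge s\text{ and }k_{s'}(y)=k_s(y).\tag{8}$$

Take $y$ and $\ell$ from Lemma 6 for $K=G_s$. Setting $z=w_s(y)$ in (5) gives (7). Taking $z$ to be the projection of $y$ onto $\Delta$ gives $D_s(y)\le2\ell\gamma_{G_s}+2\varepsilon^2$. Equal counters imply $D_{s'}(y)-D_s(y)\le\eta D_s(y)$. Setting $z=w_{s'}(y)$ then gives
$$2\ell\,(\gamma_{w_{s'}(y)}-\gamma_{G_s})\le\eta\,(2\ell\gamma_{G_s}+2\varepsilon^2)+\varepsilon^2,$$
which proves (8).

*Step 2: the plan.* For each dyadic interval $I$ that the clock visits, let $s(I)$ be the last time with $\chi(s)\in I$. For the root interval put $Y_I=Y$. For any other visited interval $I$, with parent $I'$, put
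$$Y_I=\{y\in Y:\ k_{s(I)}(y)\ne k_{s(I')}(y)\}.$$
For each $y\in Y_I$, the plan $\pi$ contains $(I,v)$, where $v$ is a point of $\Gamma$ nearest to $w_{s(I)}(y)$. We have
$$|Y_I|\le\chi(s(I'))-\chi(s(I))<2|I|.$$
Each positive depth thus contributes at most $2\cdot2^J$ pairs, so $\pi$ is a plan.

*Step 3: accuracy.* Fix a quiet round $t$. Let $I_0\supset\dots\supset I_J$ be the dyadic intervals containing $\chi(t)$, and put $s_j=s(I_j)$. Then $s_0\ge\dots\ge s_J\ge t$, so every $G_{s_j}$ reproduces $(g_t,u_t)$. Define
$$Q^*=\operatorname{conv}\bigcup_{j=0}^J\big(\lambda_jG_{s_j}+(1-\lambda_j)\Delta\big).$$
We show that $|\gamma_{Q^\pi_t}-\gamma_{Q^*}|\le3\varepsilon^2$ for every unit vector $\theta$.

For one inequality, each set contributed by the plan to (6) lies within $\varepsilon^2$ of $Q^*$. It remains to treat $G_{t-1}$. Since $\chi(s_J)=\chi(t-1)$, all counters agree at these two times. Applying (8) with $s=t-1$ and $s'=s_J$ gives
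$$\gamma_{Q^*}\le\lambda_J\gamma_{G_{s_J}}\le\gamma_{G_{t-1}}+2\varepsilon^2.$$
Hence $\gamma_{Q^*}\le\gamma_{Q_t^\pi}+2\varepsilon^2$.

For the other, fix $j$ and take $y$ from Step 1 at time $s_j$. Let $i\le j$ be the smallest index with $k_{s_i}(y)=k_{s_j}(y)$. Then $y\in Y_{I_i}$, so
$$\gamma_{Q^\pi_t}\le\lambda_i\gamma_{w_{s_i}(y)}+\varepsilon^2\le\lambda_j\gamma_{G_{s_j}}+3\varepsilon^2.$$
The last step uses (7) if $i=j$. If $i<j$, it uses (8) and $(1+\eta)\lambda_i\le\lambda_j$. Minimizing over $j$ gives $\gamma_{Q^\pi_t}\le\gamma_{Q^*}+3\varepsilon^2$.

Lemma 1(b) now bounds the prediction error by $4\Lambda(J+1)\eta+2\sqrt{3\Lambda}\,\varepsilon$. This is at most $C_0\varepsilon$ for a suitable constant $C_0$. ∎

### 3.4 Limitations of Pruning

Multiscale Inflation deliberately enlarges its envelope. The more natural way to improve (1) is to shrink the envelope further, by passing over the data repeatedly or by computing $G_t$ exactly. This improves the exponent by at most $3/L$.

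**Theorem 8 (Suboptimality of Tight Envelopes).** *Let $L\ge4$. There are a polytope $P$ and a sequence of problems (3) on which every outer learner that always satisfies $Q_t\subseteq P_{t-1}$ makes $\Omega(\varepsilon^{-(L-3/L)})$ mistakes. This includes the learner $Q_t=G_{t-1}$.*

The proof is in Appendix A. Easy demonstrations force such a learner to follow a prescribed shrinking body. The extreme points of that body travel along long spirals, and each position on a spiral can be refuted without affecting the later ones.

**Remark 1.** The order of the problems matters. If they are independent and identically distributed, $G_t$ errs on the next one with probability $O(\varepsilon^{-(L-2)}/t)$. To see this, take the net of Appendix B at accuracy $\varepsilon/2$. Its member nearest to $G_t$ predicts within $\varepsilon/2$ of $G_t$ on every problem, and hence within $\varepsilon/2$ of the expert on the sample. A union bound over the net gives the claim.

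## 4 Outer Approximation: Multiple Stages and Unknown Costs

In the multi-step case, Singh et al. (2018, Remark 4) give up both containment and convergence. The next example shows that, in general, one of the two has to go. The cause is that Lemma 1(a) no longer holds.

**Proposition 9 (Unbounded Price).** *In each of the following settings there are a fixed problem, with costs strongly convex in the control, and an expert such that every outer learner almost surely errs by more than $1/3$ on every repetition of the problem.*

*(a) The expert nests one envelope over two successive disturbances, and the learner predicts by nesting its own envelope.*

*(b) There is one stage, the cost is an unknown convex combination of two features, and the learner announces an envelope and a weight vector.*

*Proof.* We use ordinary probability vectors here. For $i=1,2$, let $p^i=\frac56\delta_i+\frac1{6L}\mathbf 1$, where $\delta_i$ is the point mass at outcome $i$. Let $u\in[0,1]$.

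(a) Let the total cost be $1+u(\mathbf 1_{w_0\ne w_1}-1)+u^2/2$. The optimal control is one minus the nested risk of $\mathbf 1_{w_0\ne w_1}$. The experts $\{p^1\}$ and $\{p^2\}$ both choose $|p^1|^2>2/3$, so an outer learner must include both points. For each $w_0$, one of these points gives $w_1\ne w_0$ probability at least $5/6$. The learner's nested risk is therefore at least $5/6$, and it predicts at most $1/6$.

(b) Let $\phi_i(u,w)=1-u\mathbf 1_{w=i}+u^2/2$. An envelope $Q$ with weights $(c_1,c_2)$ chooses $\min_{q\in Q}(c_1q_1+c_2q_2)$. For either $i$, the expert with envelope $\{p^i\}$ and cost $\phi_i$ chooses $\frac56+\frac1{6L}$. An outer learner must therefore include $(p^1+p^2)/2$. Whatever weights it announces, it predicts at most $\frac5{12}+\frac1{6L}$. ∎

Part (b) concerns learners that report the envelope and weights separately. It does not apply to prediction with the product variables of Singh et al. (2018, Section 3.2).

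## 5 Discussion and Conclusions

For worst-case sequences of strongly convex single-step problems, halfspace pruning has mistake exponent $L$. This can be lowered to $L-1$ while keeping an outer approximation, and no further. Giving up containment lowers it to $L-2$. For $L\ge4$, reaching $L-1$ requires envelopes that are looser than the data permit.

Several questions remain open. First, Theorems 5 and 7 differ by a factor $\log^4(1/\varepsilon)$. Second, our learner randomizes over exponentially many plans, and we do not know whether an efficient or deterministic learner attains the same exponent. Third, Theorem 8 gives only a lower bound for the tightest outer approximation. Finally, the lower bounds use saturated inputs and an envelope announced before the next state is seen. We have not determined the price when optimal controls are always interior, or when the envelope may depend on the current state.

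## Appendix A: Proof of Theorem 8

We first record a sufficient condition for a mistake.

**Lemma 10 (Forced Mistake).** *Consider a problem (3) with $|\theta|=1$, and put $\xi=\theta+2\varepsilon a$. Suppose an envelope $Q$ contains a point $w=z+b\theta$, where $0\le b\le1$ and $a\cdot w+c=-\kappa$. If $h_Q(\xi)\le\xi\cdot z+(b+\varepsilon^2)|\xi|$, then $u(Q,g)>\varepsilon$.*

*Proof.* For $u\le\varepsilon$ we have $f_Q(u)\ge\theta\cdot w-\kappa u\ge\theta\cdot w-11\varepsilon^2$. On the other hand,
$$|\xi|\le\tfrac12(1+|\xi|^2)\le1+2\varepsilon\,a\cdot\theta+4\varepsilon^2,$$
so $h_Q(\xi)\le\xi\cdot w+6\varepsilon^2$. Therefore $f_Q(2\varepsilon)\le\theta\cdot w-2\kappa\varepsilon+8\varepsilon^2=\theta\cdot w-14\varepsilon^2$. ∎

Set
$$A=\varepsilon^{1-2/L},\qquad b=r_0/4,\qquad\beta=8\kappa^2/b.$$
Both $A$ and $\kappa/A$ tend to zero with $\varepsilon$.

*Step 1: a family of bodies.* For a large constant $C_1$, let $\{\theta_i\}$ be a maximal $C_1A$-separated set of unit vectors in $E$. Choose linear isometries $O_i:\mathbb R^{L-2}\to E\cap\theta_i^\perp$. For $\rho\in[r_0/4,r_0/2]$ and $s\in\mathbb R^{L-2}$ with $|s|\le A$, define
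$$z_i=\rho\theta_i+O_is,\qquad Z=\operatorname{conv}\{z_i\},\qquad K(\rho,s)=Z+B(b)\subseteq\Delta.$$
A unit vector $\theta$ at distance $x$ from $\theta_j$ satisfies
$$|\theta\cdot z_j-\rho(1-x^2/2)|\le Ax.$$
Some $\theta_i$ is always within $C_1A$ of $\theta$. Taking $C_1$ large, and then $C_2$ large, we obtain:

**(F1)** If $|\theta-\theta_i|\le2A$, then $z_i$ maximizes $\theta\cdot z$ over $Z$.

**(F2)** If $z_j$ maximizes $\theta\cdot z$ over $Z$, then $|\theta-\theta_j|\le C_2A$.

It follows that
$$K(\rho',s')\subseteq K(\rho,s)\quad\text{whenever}\quad\rho-\rho'\ge2C_2A|s-s'|.\tag{9}$$
Indeed, if $z_j'$ is a maximizer in direction $\theta$ for the primed parameters, then (F2) gives $\theta\cdot(z_j-z_j')\ge(\rho-\rho')/2-C_2A|s-s'|\ge0$.

Say that an envelope $W$ *fits* $(\rho,s)$ if $Z+B(b-\beta)\subseteq W\subseteq Z+B(b)$. With $C_3=8/b+1$, we have:

**(F3)** If $W$ fits $(\rho,s)$ and $|\theta-\theta_i|\le A$, then every maximizer $w$ of $\theta\cdot w$ over $W$ satisfies $|w-z_i-b\theta|\le C_3\kappa$.

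To prove this, let $e\in E$ be any unit vector. Applying (F1) to the direction of $\theta+\kappa e$ gives
$$(\theta+\kappa e)\cdot(w-z_i)\le b|\theta+\kappa e|\le b(1+\kappa\,\theta\cdot e+\kappa^2/2).$$
Subtracting $\theta\cdot(w-z_i)\ge b-\beta$ yields $e\cdot(w-z_i-b\theta)\le C_3\kappa$.

*Step 2: a long path.* Put $\mu=(2C_3+1)\kappa$. We construct parameters $(\rho_k,s_k)$, $1\le k\le n+1$, with $n=\Omega(\varepsilon^{-(2-3/L)})$ and $s_k\neq0$. Consecutive pairs will satisfy the condition in (9). Writing $\hat s_k=s_k/|s_k|$, we will also have
$$\rho_k-\rho_l+\hat s_k\cdot(s_k-s_l)\ge\mu\qquad\text{for all }l>k.\tag{10}$$

A *sweep* visits the spheres in $\mathbb R^{L-2}$ of radii $A,A-\mu,A-2\mu,\dots$, down to $A/2$, in this order. On each it lists a maximal $\omega$-separated set, where $\omega=\sqrt{2A\mu}=\Theta(\varepsilon^{1-1/L})$. Within a sweep, $\hat s_k\cdot(s_k-s_l)\ge\mu$ for $l>k$. This is immediate if $s_l$ is on a smaller sphere. On the same sphere, the expression equals $|s_k-s_l|^2/(2|s_k|)\ge\mu$. The number of points in a sweep is
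$$n_0=\Theta\big((A/\mu)(A/\omega)^{L-3}\big)=\Theta(\varepsilon^{-(1-1/L)}).$$

Since $L\ge4$, each sphere is connected. Hence so is the graph joining its listed points at distance at most $2\omega$. List them in depth-first order along a spanning tree, so that the total distance traveled is $O(\omega)$ per point. Moving to the next sphere costs at most $2A$. This is also $O(\omega)$ per point, because each sphere carries $\Omega(A/\omega)$ points. A sweep therefore has length $O(n_0\omega)=O(1)$.

Within a sweep, set $\rho_k-\rho_{k+1}=2C_2A|s_k-s_{k+1}|$. Between sweeps, lower $\rho$ by $3A$. This meets the condition in (9), and gives (10) across sweeps because $3A\ge2A+\mu$. Each sweep lowers $\rho$ by $O(A)$, so $\Omega(1/A)$ sweeps fit in $[r_0/4,r_0/2]$. Thus $n=\Omega(n_0/A)=\Omega(\varepsilon^{-(2-3/L)})$.

*Step 3: the demonstrations.* Write $K_k$, $Z_k$ and $z_i^k$ for the objects with parameters $(\rho_k,s_k)$. Phase $k$, for $1\le k\le n$, has two parts.

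First, present the problems $(\theta,-\theta,h_{K_k}(\theta))$ for a finite set of unit vectors $\theta$. Choose this set so fine that the halfspaces $\theta\cdot z\le h_{K_k}(\theta)$ have their intersection inside $K_k+B(\varepsilon^2)$. By (4), every envelope contained in $K_k$ answers $0$. A singleton $\{z\}$ answers $0$ only if $\theta\cdot z\le h_{K_k}(\theta)$. After these answers, (1) therefore confines the pruning polytope to $K_k+B(\varepsilon^2)$.

Second, for each $i$, take a maximal $C_4\kappa$-separated set of unit vectors $\theta$ with $|\theta-\theta_i|\le A$. The constant $C_4$ is fixed in Step 4. For each such $\theta$, present the *test* $(\theta,a,c)$ with
$$a=-\theta_i-O_i\hat s_k,\qquad c=-a\cdot(z_i^k+b\theta)-\kappa.$$
Each phase has $\Omega\big(A^{-(L-2)}(A/\kappa)^{L-2}\big)=\Omega(\varepsilon^{-(L-2)})$ tests.

Suppose $W$ fits $(\rho_l,s_l)$ with $l>k$. We claim that $W$ answers $0$ throughout phase $k$. For the first part, this follows from $W\subseteq K_l\subseteq K_k$. For a test, (F3) and (10) show that every maximizer $w$ satisfies
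$$a\cdot w+c\ge a\cdot(z_i^l-z_i^k)-\sqrt2C_3\kappa-\kappa\ge\mu-(2C_3+1)\kappa=0.$$
Let the expert be any polytope $P$ that fits $(\rho_{n+1},s_{n+1})$. It answers $0$ in every round.

*Step 4: every test is a mistake.* Fix a test of phase $k$, with index $i^*$ and direction $\theta^*$. Put $w^*=z^k_{i^*}+b\theta^*$. For each earlier test of this phase, with index $i$, direction $\theta$ and vector $a$, put
$$w_\theta=z_i^k+(b-\beta/2)\theta+2\kappa e_\theta,$$
where $e_\theta$ is the unit vector along the component of $a$ orthogonal to $\theta$. Since $(b-\beta/2)^2+4\kappa^2\le b^2$, this point lies in $K_k$.

Let $W_0$ be a polytope between $Z_k+B(b-\beta)$ and $Z_k+B(b-\beta/2)$. Let $W$ be the convex hull of $W_0$, $w^*$ and all the points $w_\theta$. Then $W$ fits $(\rho_k,s_k)$. It therefore reproduces all earlier phases and the first part of phase $k$.

It also reproduces each earlier test of phase $k$. By (F1),
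$$\theta\cdot w_\theta=h_{Z_k}(\theta)+b-\beta/2\ge h_{W_0}(\theta).$$
Every other added point $w'$, including $w^*$, belongs to a test direction at some distance $x\ge C_4\kappa$ from $\theta$. For $C_4$ large,
$$\theta\cdot w'\le h_{Z_k}(\theta)+b-bx^2/4+2\kappa x\le\theta\cdot w_\theta.$$
So $w_\theta$ is a maximizer over $W$. Moreover, $a\cdot\theta<0$ and $a\cdot e_\theta\ge1/2$ for small $A$. Hence
$$a\cdot w_\theta+c=-\tfrac\beta2\,a\cdot\theta+2\kappa\,a\cdot e_\theta-\kappa\ge0,$$
and (4) applies.

Thus $W$ is a polytope that explains all the data so far, and an outer learner has $w^*\in Q_t$ almost surely. By hypothesis, $Q_t\subseteq P_{t-1}\subseteq Z_k+B(b+\varepsilon^2)$. By (F1), Lemma 10 applies with $z=z^k_{i^*}$, so the test is a mistake. The total number of tests is $\Omega(n\,\varepsilon^{-(L-2)})=\Omega(\varepsilon^{-(L-3/L)})$. ∎

## Appendix B: Proof of Proposition 3

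*Part (a), upper bound.* Bronshtein (1976) proved that, for $m\ge2$, the nonempty compact convex subsets of the unit ball of $\mathbb R^m$ can be covered by $\exp(O(\delta^{-(m-1)/2}))$ Hausdorff balls of radius $\delta$. Taking $m=L-1$, there is an $\varepsilon^2/(4\Lambda)$-net of envelopes with $\exp(O(\varepsilon^{-(L-2)}))$ members. By Lemma 1(b) with $\nu=0$, the member nearest to $P$ never makes a mistake. Lemma 2 gives the bound.

*Part (a), lower bound.* Take $\Omega(\varepsilon^{-(L-2)})$ pairs as in Lemma 4, with $r=r_0/2$ and independent fair bits $\sigma_i$. Let $P=\operatorname{conv}\{v_i\}$, and present each $g[\theta_i,e_i,r]$ once. In problem $i$,
$$f_P(u)\ge r-(1-\sigma_i)\kappa u+u^2/2,$$
with equality on $[0,\kappa]$. The expert's answer is therefore $(1-\sigma_i)\kappa$, which is independent of the past. Since $\kappa>2\varepsilon$, each round is a mistake with probability at least $1/2$.

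*Part (b), upper bound.* Suppose the prediction $\hat u$ in round $t$ is a mistake, and let $z$ attain the maximum in (1). By (2),
$$f_{P_t}(u_t)=f_{\{z\}}(u_t)\le f_{\{z\}}(\hat u)\le f_{P_{t-1}}(\hat u)\le f_{P_{t-1}}(u_t)-\varepsilon^2/2.$$
So $\bar g_t(u_t)\ne0$, and in its unit direction the support function drops by at least $\delta=\varepsilon^2/(2\Lambda)$.

Fix a $\sqrt\delta$-net $Y$ of the sphere of radius $2$, with $|Y|=O(\varepsilon^{-(L-2)})$. Apply (5) with $K=P_{t-1}$, evaluated at the projection of $y$ onto $P_t$. It shows that $d(y,P_t)^2-d(y,P_{t-1})^2\ge\delta$ for some $y\in Y$. Each $d(y,P_t)^2$ is nondecreasing and at most $9$. There are therefore at most $9|Y|/\delta=O(\varepsilon^{-L})$ mistakes.

*Part (b), lower bound.* Let $P=\{0\}$. The algorithm is deterministic, so we may build the sequence by simulating it. A phase starts with a polytope containing $B(\rho)$, where initially $\rho=r_0$. Put $\rho'=\rho-8\kappa^2/r_0^2$, and suppose $\rho'\ge r_0/2$.

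Assume the current polytope $Q$ contains $B(\rho')$ and some point of norm $\rho$. Let $R\theta$ be a point of $Q$ of largest norm $R\ge\rho$. Present $g[\theta,e,R]$ for any unit $e\in E$ orthogonal to $\theta$. The expert answers $0$. Lemma 10, with $z=0$ and $b=R$, shows that the round is a mistake.

In the plane of $\theta$ and $e$, a tangent segment from $R\theta$ to $B(\rho')$ contains the point
$$\rho'\theta+xe,\qquad x=\rho'\sqrt{\frac{R-\rho'}{R+\rho'}}\ge\kappa.$$
This point lies in $Q$ and satisfies the inequality in (4), so it is feasible in (1). Hence $\tau_t\ge\rho'$. The cut preserves $B(\rho')$, and removes at most an $O(\varepsilon^{L-2})$ fraction of the sphere of radius $\rho$.

The assumption on $Q$ therefore persists for $\Omega(\varepsilon^{-(L-2)})$ rounds. We then start a new phase with $\rho'$ in place of $\rho$. There are $\Omega(\varepsilon^{-2})$ phases, giving $\Omega(\varepsilon^{-L})$ mistakes. ∎
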